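\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Staking Pools When Malicious Agents\\ Give Away Their Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gersbach, Mamageishvili and Schneider showed that malicious pool owners can take over a proof-of-stake blockchain by passing their rewards to delegators, and asked whether leverage constraints help. We determine how much any anonymous protocol can recover, in its worst equilibrium, when such payments cannot be prevented. There are $H$ honest agents with bounded private costs and $M<H$ malicious agents, all with equal stakes. First, for regular cost distributions and large populations with a fixed reward per agent, we find the largest expected fraction of honest agents who can be kept running pools. A leverage constraint attains it. If owners receive a share $\lambda$ of the reward and the adversary has no outside money, this fraction is positive exactly when $\lambda>M/H$. Second, against an adversary that pays only out of its current rewards, keeping the honest share of blocks a constant above $1-M/H$ requires an exponentially large reward. When only owners are paid and their pay depends only on the number of pools, the threshold is sharp: a reward of $e^{(1-\varepsilon)M}$ does not suffice, while one of order $(H+M)e^M$ makes every honest agent run a pool. Third, we treat non-anonymous protocols and unequal stakes, where agents can verifiably stay out and the adversary has a random set of agents, a few hand-picked ones and a little outside money.
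\end{abstract}

\section{Introduction}

A proof-of-stake blockchain pays its validators without knowing which of them are honest. Part of its security budget therefore goes to agents who want it to fail. They can spend this income on persuading honest agents not to validate. An honest agent who accepts breaks no rule. S/he merely delegates instead of running a pool.

\citet{GMS}, henceforth GMS, identified this danger. In their model, $H$ honest agents with private costs decide whether to run a pool, and $M$ malicious agents always run one. If every owner keeps a share $\lambda$ of the pool's reward, honest pools exist exactly when $\lambda>M/(H+M)$ (their Theorem~1). If owners compete on returns, malicious owners give their rewards away and security falls to zero (their Proposition~3). A floor on the owner's share prevents the collapse, but GMS note that a protocol cannot strictly enforce the split. They leave open whether a constraint on the leverage of pools improves security.

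We ask how far security can be raised from zero if giveaways cannot be prevented. The designer may use any anonymous protocol with finitely many actions and nonnegative rewards of total at most $R$. Owners receive at most $\lambda R$, and $(1-\lambda)R$ is reserved for delegators. The malicious agents may hand out their rewards, together with outside money $B\ge0$. A protocol is judged by its worst equilibrium.

Our first result solves this problem for regular cost distributions and large populations, with $R$ and $B$ proportional to the population. When it is positive, the optimal expected number $P^*$ of honest pools solves
\begin{equation}\label{eq:intro}
\frac{M}{M+P^*}=\frac{M}{\lambda H}\left(1+\frac{B+c^*(H-P^*)}{R}\right),
\end{equation}
where $c^*$ is the cost of the marginal honest owner. Against every protocol, the adversary holds participation down to this level by sharing everything it has equally among the delegators (Theorem~\ref{thm:lower}). A leverage constraint that limits each pool to the average size guarantees this level, even against an adversary that screens agents, coordinates them in secret and respects its budget only on average (Theorem~\ref{thm:upper}). The constraint also maximizes the honest share of blocks if offers are posted publicly, or if $P^*$ is not too small. For $B=0$, the threshold $M/(H+M)$ of GMS becomes $M/H$. An honest two-thirds share of blocks then requires that malicious agents hold at most one quarter of the stake, rather than one third.

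Our second result concerns the obvious remedy of paying more. Let $\lambda=1$, and let the adversary pay only out of the rewards of the current round. Larger rewards also enrich the adversary, and every anonymous protocol needs a reward exponential in the population to keep the honest share of blocks a constant above $1-M/H$. Such rewards do suffice. For protocols that pay only owners, according to the number of pools, we find the exact exponent. Up to $R=e^{(1-\varepsilon)M}$ security stays at or below $1-M/H$ in the limit, and at $R$ of order $(H+M)e^M$ it reaches $H/(H+M)$ (Theorem~\ref{thm:exp}).

Third, we drop anonymity and equal stakes and allow lotteries over who must run a node, assuming that agents can verifiably stay out. Let each agent be malicious independently with probability $\mu<1/2$. With $B>0$ and at most $\mu^{-1}\ln(1+R/B)$ further hand-picked agents, the adversary holds security to $1-\mu/(1-\mu)$. A lottery approaches this value when individual stakes are small and costs and $B$ are small relative to $R$ (Theorem~\ref{thm:general}).

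Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} presents the model. Section~\ref{sec:eq} proves the bound for all anonymous protocols. Section~\ref{sec:design} treats the leverage constraint and large rewards. Section~\ref{sec:uniform} gives numerical values, Section~\ref{sec:ext} treats general protocols, and Section~\ref{sec:concl} lists what remains open.

\section{Related Literature}\label{sec:lit}

\textit{Staking Pools:} The agents, costs, objectives and the parameter $\lambda$ come from GMS. They analyze particular sharing rules, whereas we optimize over protocols. \citet{Brunjes} cap the rewarded size of a pool to obtain a desired number of pools, and \citet{Kiayias} study the trade-off between participation and decentralization in delegation games. \citet{Bahrani} derive optimal payment rules for procuring work from a population with Byzantine members.

\textit{Bribery:} \citet{Bonneau} described bribery attacks on consensus. \citet{Newman} and \citet{Karakostas} study bribes for joining an attack, which our honest agents never do. \citet{Teutsch} proposed luring miners away with payments that are recovered from block rewards, and \citet{Buterin} discussed driving validators out by lowering their returns.

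Closest to us is the PayToExit contract of \citet{Sooki}, which pays Ethereum validators to leave. They compute the equilibrium bribe for identical validators under Ethereum's reward curve. They suggest higher rewards as a countermeasure, and name heterogeneous validators and the role of monetary policy as open questions. Paying validators to leave is thus a known idea. Our contribution consists of bounds that hold across protocols, a matching protocol under private costs, and the size of the reward needed to overcome the attack.

\textit{Mechanism Design:} Steering a game by promising nonnegative payments is the subject of \citet{MT}. Our adversary is a mediator in the sense of \citet{Myerson82}. The proof of Theorem~\ref{thm:upper} uses the envelope argument of \citet{Myerson81} and the revenue curves of \citet{BR}. Rewards that make full participation the only equilibrium appear, without an adversary, in \citet{Winter}.

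\section{Model}\label{sec:model}

\subsection{The General Set-up}

We use the discrete version of the GMS model. There are $H$ honest and $M$ malicious agents, with $H>M\ge1$, and each holds one unit of stake. The honest agents' costs of running a pool are private and independent. Their common distribution function $F$ is continuous and strictly increasing on $[0,T]$, with $F(0)=0$, $F(T)=1$ and $T<\infty$. An honest agent maximizes expected income minus cost. As in GMS, malicious agents always run pools and disregard costs. They act jointly, and we call them the \emph{adversary}. The total reward is $R>0$. As in the basic model of GMS, its value does not depend on whether the blockchain operates correctly.

\subsection{Protocols and Objectives}

\begin{definition}[Protocol]
A protocol has disjoint, finite, nonempty action sets $A_1$ and $A_0$. An agent who chooses from $A_1$ is an owner and incurs his/her cost. An agent who chooses from $A_0$ is a delegator and incurs no cost. Each action profile determines rewards $r_i\ge0$ with $\sum_i r_i\le R$, and probabilities $w_i\ge0$ of writing the next block, with $\sum_iw_i\le1$ and $w_i=0$ for delegators. The protocol is anonymous: permuting the agents' actions permutes their rewards and probabilities.

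For $\lambda\in(0,1]$, it is a $\lambda$-protocol if owners together receive at most $\lambda R$ and delegators, whenever there are any, together receive at least $(1-\lambda)R$.
\end{definition}

Every protocol is a $1$-protocol. An action may contain an address, a return offer from a finite grid, a message, or a plan for choosing among pools. The definition therefore covers caps, floors and nonlinear rewards. It also covers a system without pools, in which ``delegating'' means staying idle. If rewards are random, $r_i$ denotes the expectation. The attacks we construct pay fractions of realized income, so they are unaffected by this convention.

Let $P$ be the number of honest owners. Following GMS, the designer maximizes $\E[P]$. We also study \emph{security}, the probability that an honest agent writes the block:
\[
S=\E\Big[\sum_{i\text{ honest}}w_i\Big].
\]

\subsection{The Giveaway Game}

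Once the protocol is fixed, the adversary commits to a possibly randomized rule for the following stages.
\begin{itemize}
\item[] Stage 1: Honest agents report their costs to the adversary in confidence. It privately recommends an action to each of them and selects actions in $A_1$ for the malicious agents.
\item[] Stage 2: All agents act simultaneously.
\item[] Stage 3: The protocol pays its rewards. The adversary observes the actions and pays $z_i\ge0$ to each honest agent $i$.
\end{itemize}
Let $Y$ be the total reward of the malicious agents and let $B\ge0$ be their outside money.

\begin{definition}[Attack]
An attack is a rule under which truthful reporting and obedience form a Bayesian Nash equilibrium among the honest agents. It is affordable if $\sum_iz_i\le Y+B$ in every outcome, including after deviations. It is affordable on average if $\E[\sum_iz_i]\le\E[Y]+B$ in equilibrium. It is a posted offer if no communication is needed: payments depend only on actions, and each honest agent acts on his/her own cost and own randomization.
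\end{definition}

An attack includes the choice of an equilibrium. A guarantee against all attacks is thus a guarantee for all equilibria.

\section{Equilibrium Analysis}\label{sec:eq}

\subsection{The Critical Participation Level}

For $p\in[0,1]$, define
\[
V(p)=(1-p)F^{-1}(p),\qquad \Delta(p)=\frac{\lambda RH}{M+Hp}-R-B-HV(p).
\]
Suppose a monopolist sold exemptions from the cost of running a pool at the price $F^{-1}(p)$. Then $V(p)$ would be its revenue per agent. We call $F$ \emph{regular} if $V$ is concave, as it is for uniform costs. Since $\Delta$ is continuous and $\Delta(1)<0$, we can define
\[
p^*=\min\{p\in[0,1]:\Delta(p)\le0\}<1,\qquad S^*=\frac{Hp^*}{Hp^*+M}.
\]
We have $p^*>0$ exactly when $\lambda>(M/H)(1+B/R)$. In that case $\Delta(p^*)=0$, which is \eqref{eq:intro} with $P^*=Hp^*$ and $c^*=F^{-1}(p^*)$. It can also be written as
\[
c^*=\frac{\lambda R}{M+P^*}-\frac{1}{H-P^*}\left((1-\lambda)R+\frac{\lambda RM}{M+P^*}+B\right).
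\]
This is the indifference condition of GMS, except that delegators now also share the adversary's funds.

By a \emph{large population} we mean $(H,M,R,B)=k(H_0,M_0,R_0,B_0)$ with $k\to\infty$ and with $F$ and $\lambda$ fixed. Neither $p^*$ nor $S^*$ depends on $k$.

\subsection{A Bound for All Anonymous Protocols}

We begin with a statement for finite populations, which does not need regularity. For $p\in(0,1)$ and $X\sim\mathrm{Bin}(H,p)$, let
\[
\Phi(p)=\E\left[\frac{\big(\frac{1-p}{p}X-M\big)_+}{M+X}\right],
\]
where $y_+=\max\{y,0\}$. The fraction inside the expectation is at most $1/p$.

\begin{lemma}\label{lem:attack}
Suppose that $p\in(0,1)$ satisfies
\begin{equation}\label{eq:cond}
\lambda R\,\Phi(p)+(R+B)p^H\le(1-\lambda)R+B+HV(p).
\end{equation}
Then every $\lambda$-protocol admits an affordable posted offer with $\E[P]\le Hp$ and $S\le Hp/(Hp+M)$.
\end{lemma}

\begin{proof}
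The adversary promises to divide $Y+B$ equally among the delegators, if there are any. This is affordable. We construct an equilibrium.

Take $x\in[0,p]$ and distributions $\sigma_1$ on $A_1$ and $\sigma_0$ on $A_0$. Let each honest agent independently draw an action from $\sigma_1$ with probability $x$, and from $\sigma_0$ otherwise. Let each malicious agent draw independently from $\sigma_1$. Write $u(a)$ for the expected income, including the adversary's payment, of an honest agent who plays $a$ against this behavior. It is continuous in $(x,\sigma_1,\sigma_0)$. Let $u_1$ and $u_0$ be its maxima over $A_1$ and $A_0$.

Map $(x,\sigma_1,\sigma_0)$ to the set of triples $(x',\sigma_1',\sigma_0')$ such that
\[
x'=\min\{p,F(u_1-u_0)\}
\]
and $\sigma_1'$ and $\sigma_0'$ are supported on the respective maximizers. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point.

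We claim that $x=F(u_1-u_0)$ at the fixed point. This is clear if $x<p$, so let $x=p$. Then $P\sim\mathrm{Bin}(H,p)$. Let $W\in[0,\lambda R]$ be the total reward of all owners. Given the set of owners, their actions are independent draws from $\sigma_1$, so by anonymity they have equal expected rewards. Adding up the incomes of honest owners, and then those of delegators, gives
\begin{align*}
Hp\,u_1&=\E\Big[\frac{WP}{M+P}\Big],\\
H(1-p)\,u_0&\ge\E\Big[\Big((1-\lambda)R+B+\frac{WM}{M+P}\Big)\ind_{P<H}\Big].
\end{align*}
Hence
\begin{multline}\label{eq:gap}
H(1-p)(u_1-u_0)\le\E\left[\frac{W}{M+P}\Big(\frac{1-p}{p}P-M\ind_{P<H}\Big)\right]\\
-\big((1-\lambda)R+B\big)(1-p^H).
\end{multline}
The expectation is at most $\lambda R\,\Phi(p)+\lambda Rp^H$. By \eqref{eq:cond}, the right side of \eqref{eq:gap} is therefore at most $HV(p)$. Thus $u_1-u_0\le F^{-1}(p)$, which proves the claim.

Now let an honest agent use $\sigma_1$ if his/her cost is below $u_1-u_0$, and $\sigma_0$ otherwise. By the claim, this generates the assumed behavior, and every type plays a best response. We have $\E[P]=Hx\le Hp$. Given the set of owners, all owners have the same expected $w_i$. By Jensen's inequality, $S\le\E[P/(P+M)]\le Hp/(Hp+M)$.
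\end{proof}

\begin{theorem}\label{thm:lower}
Let $F$ be regular and $\varepsilon>0$. In every sufficiently large population, every $\lambda$-protocol admits an affordable posted offer with
\[
\E[P]/H\le p^*+\varepsilon\qquad\text{and}\qquad S\le S^*+\varepsilon.
\]
\end{theorem}

\begin{proof}
Choose $p\in(p^*,1)$ with $p\le p^*+\varepsilon$ and $Hp/(Hp+M)\le S^*+\varepsilon$. The function $\Delta$ is convex, with $\Delta(p^*)\le0$ and $\Delta(1)<0$. Hence $\Delta(p)<0$. By the law of large numbers and bounded convergence, $\Phi(p)$ tends to $(H/(M+Hp)-1)_+$. So \eqref{eq:cond} holds for all large $k$, provided that
\[
\lambda R\Big(\frac{H}{M+Hp}-1\Big)_+<(1-\lambda)R+B+HV(p).
\]
If the left side is zero, this follows from $V(p)>0$. Otherwise it is the inequality $\Delta(p)<0$. Lemma~\ref{lem:attack} now applies.
\end{proof}

The required population size does not depend on the protocol. Neither does the offer. Malicious owners imitate honest owners and keep nothing for themselves.

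\section{Optimal Reward Design}\label{sec:design}

\subsection{A Leverage Constraint}

Suppose that no pool may hold more delegated stake than the average, $(H-P)/(M+P)$. The protocol implements this by spreading each delegated unit evenly over all pools. Each owner then writes the block with probability $1/(M+P)$ and receives $\lambda R/(M+P)$. Each delegator receives $(1-\lambda)R/(H-P)$. We call this $\lambda$-protocol the \emph{leverage protocol}.

It enforces the even distribution of stake that GMS assume under fixed returns. An honest owner has no reason to offer higher returns, since this cannot enlarge the pool. A malicious owner still has one, since higher returns turn honest owners into delegators.

\begin{theorem}\label{thm:upper}
Consider the leverage protocol and attacks that are affordable on average.
\begin{enumerate}
\item[(i)] For every $F$ and every population size,
\[
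1-S\le\frac{M+1}{\lambda H}\left(1+\frac{B+H\max_pV(p)}{R}\right).
\]
\item[(ii)] If $F$ is regular, then in large populations $\E[P]/H\ge p^*-o(1)$, uniformly over attacks.
\item[(iii)] If $F$ is regular, then in large populations $S\ge S^*-o(1)$, uniformly over posted offers. If in addition $V$ is nonincreasing on $[p^*,1]$, this holds uniformly over all attacks.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an attack. For honest agent $i$ with cost $c$, let $x_i(c)$ be the probability of running a pool, $y_i(c)$ the expected income, and $U_i(c)=y_i(c)-cx_i(c)$ the utility. The agent can report any $c'$ and then obey, so $U_i(c)=\max_{c'}\{y_i(c')-cx_i(c')\}$. Thus $U_i$ is convex with subgradient $-x_i$. It follows that $x_i$ is nonincreasing and
\[
U_i(c)=U_i(0)-\int_0^cx_i(v)\,dv .
\]
Let $\tau_i$ be a random variable in $[0,T]$ with $\Pr(\tau_i>c)=x_i(c)$ for all but countably many $c$. For these $c$,
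\[
y_i(c)=U_i(0)-\E[\min\{c,\tau_i\}]+c\Pr(\tau_i>c)=U_i(0)-\E[\tau_i\ind_{\tau_i\le c}].
\]
Averaging over $c$ shows that the agent's expected income is $U_i(0)-\E[V(F(\tau_i))]$. The agent runs a pool with probability $\E[F(\tau_i)]$.

An agent with cost zero can report an independent draw from $F$ and then run a pool, whatever is recommended. The other agents' actions then have their equilibrium distribution. Payments are nonnegative, so
\[
U_i(0)\ge\lambda R\,\E\Big[\frac1{M+P+1}\Big].
\]
Honest agents receive at most $R-Y$ from the protocol, and on average at most $\E[Y]+B$ from the adversary. Summing over $i$ gives
\begin{equation}\label{eq:key}
\lambda RH\,\E\Big[\frac1{M+P+1}\Big]\le R+B+\sum_i\E[V(F(\tau_i))].
\end{equation}
We also have
\begin{equation}\label{eq:share}
1-S=\E\Big[\frac M{M+P}\Big]\le(M+1)\,\E\Big[\frac1{M+P+1}\Big].
\end{equation}
These two inequalities prove (i).

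Now let $F$ be regular and put $\bar p=\E[P]/H$. By concavity, the sum in \eqref{eq:key} is at most $HV(\bar p)$. By Jensen's inequality, the left side of \eqref{eq:key} is at least $\lambda RH/(M+H\bar p+1)$. Take any sequence of attacks with $k\to\infty$, and any subsequence along which $\bar p$ converges, say to $p_\infty$. Dividing \eqref{eq:key} by $k$ and passing to the limit gives $\Delta(p_\infty)\le0$. Hence $p_\infty\ge p^*$, which proves (ii).

Under a posted offer, honest agents act independently. So $P/H\to p_\infty$ in probability, and $S$ tends to $Hp_\infty/(Hp_\infty+M)\ge S^*$. For the last claim we may assume $p^*>0$, since otherwise $S^*=0$. Then \eqref{eq:key}, \eqref{eq:share} and $V(p_\infty)\le V(p^*)$ give
\[
\limsup\,(1-S)\le\frac{M\,(R+B+HV(p^*))}{\lambda RH}=\frac M{M+Hp^*}=1-S^*. \qedhere
\]
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} answer the question of GMS for regular costs and large populations. The leverage constraint raises honest participation from zero to $p^*$, and no $\lambda$-protocol guarantees more. Screening, secret coordination and averaging of the budget do not let the adversary push expected participation any lower. For $\lambda=1$, the protocol has the same payoffs as a system without pools. For $\lambda<1$, it is an optimal way of paying $(1-\lambda)R$ to delegators.

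Let $B=0$. Positive security can then be guaranteed in the limit exactly when $\lambda>M/H$. Sufficiency follows from (ii), since $S\ge\E[P]/(H+M)$ in the leverage protocol. Next, let $\mu=M/(H+M)$ and $\theta\in(0,1)$. By \eqref{eq:intro} and Theorem~\ref{thm:lower}, security $1-\theta$ requires
\[
\mu\le\frac{\lambda\theta}{1+\lambda\theta}.
\]
By (i), a strict inequality is sufficient if the reward per agent is large enough. With $\lambda=1$, the tolerable malicious stake is $1/4$ for $\theta=1/3$, and $1/3$ for $\theta=1/2$.

\subsection{Large Rewards}

We now let the reward grow faster than the population. A \emph{schedule} is a protocol whose only actions are ``run'' and ``delegate'', in which owners are equally likely to write the block and delegators receive nothing. It is described by the reward $\rho_j$ of each owner when $j$ agents delegate.

\begin{theorem}\label{thm:exp}
Let $\lambda=1$ and $B=0$. Fix $F$, not necessarily regular, the ratio $M/H$, and $\varepsilon\in(0,1)$.
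\begin{enumerate}
\item[(i)] There is $\gamma>0$ such that, for large $H$, every protocol with $R\le e^{\gamma H}$ admits an affordable posted offer with $S\le1-M/H+\varepsilon$.
\item[(ii)] For large $H$, every schedule with $R\le e^{(1-\varepsilon)M}$ admits an affordable attack with $S\le1-M/H+\varepsilon$.
\item[(iii)] For all $H$ and $M$, there is a schedule with $R=(H+M)Te^M$ under which every affordable attack has $P=H$ almost surely, and hence $S=H/(H+M)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $q$ with $(1-\varepsilon)M/H<q<M/H$, and put $p=1-q$ and $m=qH$. We take $q$ so close to $M/H$ that $Hp/(Hp+M)<1-M/H+\varepsilon$.

\emph{Part (i).} Put $\delta=M/m-1>0$. The fraction in the definition of $\Phi(p)$ vanishes unless $X>(1+\delta)pH$. Hoeffding's inequality gives $\Phi(p)\le p^{-1}e^{-2\delta^2p^2H}$. Choose $0<\gamma<\min\{2\delta^2p^2,-\ln p\}$. The left side of \eqref{eq:cond} then tends to zero, and Lemma~\ref{lem:attack} applies.

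\emph{Part (ii).} We show that if the posted offer fails, a secret lottery succeeds. Let $\nu_j=\binom Hjq^jp^{H-j}$. For a schedule, the right side of \eqref{eq:gap} equals
\[
\sum_{j=0}^H\nu_j\rho_j\Big(\frac qp(H-j)-M\ind_{j\ge1}\Big).
\]
If this is at most $HV(p)$, the proof of Lemma~\ref{lem:attack} provides the attack. Suppose that it is larger. The factor in parentheses is at most $Hq/p$. It is positive only for $j\le\beta H$, where $\beta=(1-pM/m)_+<q$. Therefore
\begin{equation}\label{eq:tail}
\sum_{j\le\beta H}\nu_j\rho_j>pF^{-1}(p)>0.
\end{equation}

Let $\pi_j=e^{-m}m^j/j!$ and $\ell_j=\nu_j/\pi_j$. Then $\ell_{j+1}/\ell_j=(H-j)/(Hp)$. This ratio is at least $1$ for $j\le m$, and exceeds a fixed constant greater than $1$ for $j\le(\beta+q)H/2$. By Stirling's formula, $\ell_{\lfloor m\rfloor}\le1/\pi_{\lfloor m\rfloor}=O(\sqrt m)$. Hence $\max_{j\le\beta H}\ell_j\to0$. With \eqref{eq:tail}, this gives
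\[
\Lambda:=\sum_{j\le\beta H}\pi_j\rho_j\longrightarrow\infty,
\]
uniformly over the schedules under consideration. Put $\bar\rho=\sum_{j=0}^H\pi_j\rho_j\ge\Lambda$.

The adversary ignores the reports and draws $J\in\{0,\dots,H\}$ with probabilities proportional to $\pi_j$. It tells $J$ uniformly chosen honest agents to delegate and the others to run. It divides $Y$ equally among those who were told to delegate and did so. This rule is affordable.

An agent told to run receives nothing by delegating. By obeying, s/he expects the reward
\[
\frac{\sum_{j\le H}\pi_j(H-j)\rho_j}{\sum_{j\le H}\pi_j(H-j)}\ge(1-\beta)\Lambda,
\]
which exceeds $T$ for large $H$. Now consider an agent told to delegate. Up to a common positive factor, the expected incomes from obeying and from running are, respectively,
\[
\sum_{j=1}^H\pi_jM\rho_j=M(\bar\rho-\pi_0\rho_0)\qquad\text{and}\qquad\sum_{j=1}^H\pi_j\,j\,\rho_{j-1}\le m\bar\rho .
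\]
Here we used $j\pi_j=m\pi_{j-1}$. We have $\pi_0\rho_0\le e^{-m}R\le1$ and $\bar\rho\to\infty$, and $m/M<1$ is fixed. So obeying is better for large $H$, and the rule is an attack. Since $J/H\to q$ in probability, $S$ tends to $Hp/(Hp+M)$.

\emph{Part (iii).} Set $\rho_j=0$ for $j\ge H$, and
\[
\rho_{j-1}=T+\frac Mj\rho_j\qquad(j=H,\dots,1).
\]
By induction,
\[
\rho_j=T\sum_{l=0}^{H-j-1}\frac{M^l\,j!}{(j+l)!}\le T\sum_{l\ge0}\frac{M^l}{l!}=Te^M,
\]
so the schedule respects the budget.

Fix an affordable attack. For each honest agent, consider the unilateral deviation of reporting truthfully and then running a pool in any case. It changes nothing when the agent is told to run. In an outcome with a set $D$ of $j\ge1$ delegators, the gains from these deviations add up to at least
\[
\sum_{i\in D}(\rho_{j-1}-c_i-z_i)\ge j\rho_{j-1}-M\rho_j-\sum_{i\in D}c_i=\sum_{i\in D}(T-c_i).
\]
The last sum is almost surely positive. In equilibrium, no deviation has a positive expected gain. Hence $D$ is almost surely empty.
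\end{proof}

The schedule in (iii) cuts the adversary's income whenever an agent stays out, and does so fast enough that the adversary cannot compensate all absentees. Part (ii) shows that the exponent $M$ is the price of this idea. We do not propose the schedule for use. It shows that the restriction on $R$ in (i) cannot be removed.

\section{Uniform Cost Distribution}\label{sec:uniform}

Let costs be uniform on $[0,1]$, and let $R=H$, $\lambda=1$ and $B=0$, matching the numerical examples of GMS. Then $V(p)=p(1-p)$, and $p^*$ solves
\[
(M/H+p)(1+p-p^2)=1 .
\]
Table~\ref{tab} reports the values for large populations.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$M/H$ & $S$ without giveaways & $p^*$ & $S^*$ & Guarantee & $1-M/H$\\
\hline\hline
$0.5$ & 0.610 & 0.321 & 0.391 & 0.375 & 0.500\\
$0.4$ & 0.672 & 0.406 & 0.504 & 0.500 & 0.600\\
$1/3$ & 0.718 & 0.467 & 0.584 & 0.583 & 0.667\\
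\hline
\end{tabular}
\caption{Security with uniform costs. The second column is the optimum in GMS. The fifth is the bound of Theorem~\ref{thm:upper}(i).}\label{tab}
\end{table}

Here $p^*<1/2$, so the additional condition in Theorem~\ref{thm:upper}(iii) fails. Optimal security equals $S^*$ against posted offers. Against all attacks it lies between the guarantee and $S^*$. Giveaways thus cost between 13 and 24 percentage points, even under the best protocol.

\section{Extensions}\label{sec:ext}

A designer might favor some agents, or might draw lots so that few agents incur costs. We show that these devices can remove the cost term in \eqref{eq:intro}, but essentially nothing more.

There are now $n$ agents, with stake shares $s_i\le\bar s$ that sum to one. Their costs are independent, with continuous distribution functions $F_i$ on $[0,T]$. A \emph{general protocol} gives each agent a finite action set. A profile determines $r_i\ge0$ and $w_i\ge0$, with $\sum_ir_i\le R$ and $\sum_iw_i\le1$. It also determines the probability $e_i$ that agent $i$ must run a node. The agent's payoff from the protocol is $r_i-c_ie_i$. We require no symmetry. We assume only that every agent has a publicly verifiable action, \emph{staying out}, which gives $r_i=w_i=e_i=0$.

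The set of malicious agents is random and independent of the costs. Its distribution is commonly known. In this section malicious agents may take any action. Attacks and security are otherwise defined as before.

\begin{theorem}\label{thm:general}
Let $0<\mu<1/2$.
\begin{enumerate}
\item[(i)] Let $B>0$. For every general protocol there is a set $N_0$ of at most $\mu^{-1}\ln(1+R/B)$ agents with the following property. An adversary that controls $N_0$, and each other agent independently with probability $\mu$, has an affordable attack with
\[
S\le1-\frac\mu{1-\mu}.
\]
\item[(ii)] Let $R>T$. Suppose agents either apply or stay out, and one applicant, drawn in proportion to stake, runs a node, writes the block and receives $R$. Then every attack that is affordable on average satisfies
\[
1-S\le\frac{\mu+\bar s}{1-\mu}\cdot\frac{R+B}{R-T}+\Pr(\text{malicious stake}>\mu).
\]
\end{enumerate}
\end{theorem}

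\begin{proof}
\emph{Part (i).} Choose $t_i$ with $1-F_i(t_i)=\mu/(1-\mu)$. Consider an auxiliary game in which each agent is independently \emph{absent} with probability $\mu$, and must then stay out. Otherwise the agent is \emph{present}, has a cost drawn from $F_i$ conditioned on $[0,t_i]$, and acts freely. A Bayesian game with finitely many actions, independent types and bounded payoffs has an equilibrium \citep{MW}. Fix one.

Let $U_i(c)$ be the best-response payoff of agent $i$ at cost $c\in[0,T]$. It is nonnegative and nonincreasing in $c$. Put $b_i=U_i(t_i)$ and $N_+=\{i:b_i>0\}$. Conditional on being present, agent $i$ has expected reward at least $b_i$. An agent in $N_+$ stays out only when absent. Let $Z$ be the set of absent agents in $N_+$.

Give the agents independent labels: \emph{absent} with probability $\mu$, \emph{marked} with probability $\mu$, and \emph{free} with probability $1-2\mu$. Marked and free agents are present and behave identically. Let $Y'\le R$ be the total reward of the marked agents. Then $\E[Y']\ge\mu\sum_ib_i$.

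We next find payments. For $K\subseteq N_+$, define
\[
g(K)=\E\big[(Y'+B)\ind_{K\cap Z\ne\emptyset}\big],\qquad d(K)=\mu\sum_{i\in K}b_i-g(K).
\]
Since $\Pr(K\cap Z=\emptyset)=(1-\mu)^{|K|}$, we have
\[
d(K)\le(R+B)(1-\mu)^{|K|}-B .
\]
As $d(\emptyset)=0$, there is an inclusion-maximal set $N_0\subseteq N_+$ with $d(N_0)\ge0$. The last display gives $|N_0|\le\mu^{-1}\ln(1+R/B)$. The function $g$ is subadditive. For every nonempty $K\subseteq N_+\setminus N_0$, maximality therefore gives
\begin{equation}\label{eq:hall}
d(K)\le d(K\cup N_0)-d(N_0)<0 .
\end{equation}

Regard each set $L\subseteq N_+$ as a source with supply $\E[(Y'+B)\ind_{Z=L}]$. Regard each $i\in N_+\setminus N_0$ as a sink with demand $\mu b_i$, joined to the sources $L$ that contain $i$. By the supply--demand theorem of \citet{Gale}, all demands can be met if every set of sinks demands at most the supply of its neighbors. This condition follows from \eqref{eq:hall}. We obtain fractions $\alpha_i(L)\ge0$, zero unless $i\in L$, with
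\[
\sum_i\alpha_i(L)\le1\qquad\text{and}\qquad\E\big[\alpha_i(Z)(Y'+B)\,\big|\,i\text{ absent}\big]=b_i .
\]

The attack reproduces the auxiliary game. Outside $N_0$, malicious agents are marked and draw fictitious costs. Honest agents are absent if $c_i>t_i$ and free otherwise. For agents in $N_0$, the adversary draws both labels and costs. It pays $\alpha_i(L)(Y'+B)$ to each honest $i\in N_+\setminus N_0$, where $L$ is the set of agents in $N_+$ who stay out. Since $Y'\le Y$, this is affordable.

Every honest agent $i$ now expects exactly $b_i$ from staying out, while the payoffs of all other actions are unchanged. We have $U_i(c)\ge b_i$ for $c\le t_i$ and $U_i(c)\le b_i$ for $c>t_i$. So the prescribed behavior is an equilibrium. Given the action profile, each agent who does not stay out is free with probability $(1-2\mu)/(1-\mu)$. Only free agents contribute to $S$, which proves (i).

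\emph{Part (ii).} Let $Q$ be the total stake of the applicants and let $h$ be the total honest stake. An honest agent can report truthfully and then apply in any case. In each outcome, this yields at least $(R-T)s_i/(Q+\bar s)$. The honest agents' total expected utility is at most $R+B$. Hence
\[
(R-T)\,\E\Big[\frac h{Q+\bar s}\Big]\le R+B .
\]
If $h\ge1-\mu$, honest applicants hold at least $Q-\mu$. The probability that no honest agent writes the block is then at most
\[
\frac{\mu+\bar s}{Q+\bar s}\le\frac{\mu+\bar s}{1-\mu}\cdot\frac h{Q+\bar s}.
\]
Taking expectations, and bounding this probability by one when $h<1-\mu$, proves (ii).
\end{proof}

With equal stakes and $B=R/n$, the set $N_0$ holds only a share $O(\ln n/n)$ of the stake. Applying (ii) with a slightly larger $\mu$ shows that the two bounds meet as $n\to\infty$ and $T/R\to0$. The set $N_0$ cannot be dispensed with. Suppose that only one named agent may validate, and is paid $R>T+B$ for it. If that agent is honest, the adversary has no income and cannot buy him/her off. Without hand-picked agents, security would then be $1-\mu$.

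\section{Conclusion}\label{sec:concl}

When malicious agents can give their rewards away, the collapse found by GMS can be avoided, but the security of their fixed-return game cannot be restored at a bounded reward per agent. For regular costs and large populations, a leverage constraint keeps as many honest pools as any anonymous protocol, and equation \eqref{eq:intro} gives their number.

Three questions remain within the model. We have not determined optimal security against secret coordination when $V$ still increases at $p^*$, the optimum for irregular costs, or the exact exponent in Theorem~\ref{thm:exp} beyond schedules. Our bounds also rely on nonnegative rewards, on the adversary's ability to commit, and on its ability to see who does not validate. Penalties for staying out, or forms of participation that an outsider cannot verify, are therefore natural places to look for further improvements.

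\end{document}
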